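\documentclass[11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amssymb,mathtools,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Lap}{\mathcal{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\proj}{proj}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}

\title{Minimax bounds for barycentric proximal and projection estimators at a fixed temperature}
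\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Gaussian barycentric estimator at temperature $\delta$ approximates proximal points of weakly convex functions on $\R^n$, and projections onto convex sets, with a worst-case error of order $\sqrt{n\delta}$. The sharp constant is known and is the same for both problems. We ask how much of this error can be removed by a deterministic method that evaluates the estimator exactly at $k$ adaptively chosen base points, with the temperature and the step size fixed.

For functions, asymptotically none of it can: if $\ln k=o(n)$, every method has worst-case error at least $1-o(1)$ times the one-evaluation bound, already in the smooth convex case. For closed convex sets with nonempty interior, the minimax error has exact order $\sqrt{n\delta}/k$ when $k\le n/4$. The upper bound holds for every $k$, comes from an explicit iteration, and extends to proximal points of norms. The lower bound for functions rests on a Remez-type inequality for multivariate exponential sums, with a constant that is linear in the number of terms and independent of the frequencies.
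\end{abstract}

\section{Introduction}

Many optimization algorithms are built from the proximal mapping of Moreau \cite{Moreau}. If $f\colon\R^n\to\R\cup\{+\infty\}$ is proper, lower semicontinuous and $\rho$-weakly convex, and $0<\lambda<1/\rho$, then $\prox_{\lambda f}(x)$ minimizes $f+\frac1{2\lambda}\|\cdot-x\|^2$. This objective is strongly convex with modulus $\mu:=1/\lambda-\rho$. When $\dom f$ has nonempty interior, as we always assume, the minimizer can be replaced by an average at temperature $\delta>0$:
\begin{equation}\label{eq:m}
m_\delta(x;f):=\frac{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\bigl[Ye^{-f(Y)/\delta}\bigr]}{\E_{Y\sim\mathcal N(x,\delta\lambda I)}\bigl[e^{-f(Y)/\delta}\bigr]}.
\end{equation}
For $\lambda=1$ and the indicator $f=\iota_C$ of a closed convex set, this is the projection estimator $p_\delta(x)=\E[Y\mid Y\in C]$, where $Y\sim\mathcal N(x,\delta I)$.

The estimator \eqref{eq:m} was studied as a posterior mean by Darbon and Langlois \cite{DL}, and as a zeroth-order proximal map in \cite{OHF,TFHO}. Error bounds of the form $\sqrt{n\delta/\mu}$ appear in \cite{DL,DCF,MPV}. Contador, P\'erez-Aros and Vilches \cite[Theorem 5.1]{CPV} proved the sharp form
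\begin{equation}\label{eq:CPV}
\|m_\delta(x;f)-\prox_{\lambda f}(x)\|\le c_n\sqrt{\delta/\mu},
\qquad c_n:=\sqrt2\,\frac{\Gamma(\frac{n+1}2)}{\Gamma(\frac n2)}\le\sqrt n .
\end{equation}
Narrow cones show that $c_n\sim\sqrt n$ is optimal for functions and for sets alike.

This sharpness statement concerns the single value $m_\delta(x;f)$. The whole map $m_\delta(\cdot;f)$ determines $f$ up to a constant, by uniqueness of Laplace transforms. Moreover, if $C$ is a cone with apex at the origin, then $p_\delta(Tx)/T=p_{\delta/T^2}(x)$, so one distant evaluation removes almost all of the bias of the extremal examples. It is therefore natural to ask how far \eqref{eq:CPV} can be improved by evaluating the estimator at other base points.

The closest earlier results either lower a parameter or keep a bias. The splitting schemes of \cite{CPV,DCF} let $\delta$ tend to zero. Pesme, Meanti, Arbel and Mairal \cite{PMAM} recover the proximal point at rate $\widetilde{\mathcal O}(1/k)$ from posterior means with vanishing Gaussian variance, for convex functions with bounded third derivatives. Naldi, Labarri\`ere, Molinari and Villa \cite{NLMV} keep $\delta$ fixed. Building on Gribonval \cite{Gribonval}, they view $m_\delta$ as the exact proximal map of another function, and their guarantee for a general convex objective retains an additive term $n\delta$. We know of no earlier minimax bound for adaptive methods with $\delta$ and $\lambda$ fixed. We prove such bounds here, and they separate the two problems that \eqref{eq:CPV} treats alike.

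\subsection*{Our contributions}

Let $\Err_k$ denote the least worst-case error of a deterministic method that uses $k$ exact evaluations of \eqref{eq:m} at adaptively chosen base points, with $\delta$ and $\lambda$ fixed.

\begin{itemize}
\item For $\rho$-weakly convex functions, $\rho\ge0$, and all $n\ge16$ and $k\ge1$, we prove
\[
\Bigl(\sqrt n-\sqrt{\ln(n^{15}k)}-3\Bigr)\sqrt{\delta/\mu}\ \le\ \Err_k\ \le\ c_n\sqrt{\delta/\mu}.
\]
Thus \eqref{eq:CPV} is asymptotically optimal, including its constant, among all such methods with $e^{o(n)}$ evaluations. The hard functions are finite and $C^\infty$. The same leading constant holds for randomized methods if the evaluations carry exponentially small adversarial errors.

\item For closed convex sets with nonempty interior and $1\le k\le n/4$, we prove
\[
\frac{\sqrt{n\delta}}{12k}\ \le\ \Err_k\ \le\ \frac{19\sqrt{n\delta}}{k+7}.
\]
The upper bound holds for all $k$. It involves no diameter, curvature or distance to the set, and the output is feasible.

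\item The same iteration has error at most $19\sqrt{n\lambda\delta}/(k+7)$ for every positively homogeneous convex $f$, in particular for every norm.
\end{itemize}

For example, in large dimension, $32$ evaluations halve the bound \eqref{eq:CPV} for convex sets. For convex functions a deterministic method needs more than $e^{0.63n}$.

Section~\ref{sec:prelim} fixes the model. Section~\ref{sec:rank} proves the inequality for exponential sums, and Section~\ref{sec:prox} derives the lower bound for functions. Section~\ref{sec:acc} analyzes an abstract accelerated iteration. Section~\ref{sec:proj} applies it to projections and proves the matching lower bound. The last section lists what remains open.

\section{Mathematical Preliminaries}\label{sec:prelim}

We write $\|\cdot\|$ for the Euclidean norm and $\gamma_s$ for the density of $\mathcal N(0,sI)$. The Laplace transform of $\pi$ is $\Lap[\pi](z):=\int e^{\ip z\xi}\pi(\xi)\,d\xi$. Let $\F_\rho$ be the class of proper lower semicontinuous $f$ such that $f+\frac\rho2\|\cdot\|^2$ is convex and $\dom f$ has nonempty interior. Let $\mathcal C\subset\F_0$ be the subclass of indicator functions, for which we take $\rho=0$ and $\lambda=1$.

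Besides \eqref{eq:CPV}, we use two known facts. The first is the Brascamp--Lieb inequality \cite{BL}, in the form of \cite[Lemma 2.1]{CPV}.

\begin{lemma}\label{lem:BL}
Let $V$ be proper, lower semicontinuous and $a$-strongly convex, with $a>0$ and $\int e^{-V}>0$. The probability measure with density proportional to $e^{-V}$ has covariance matrix at most $a^{-1}I$.
\end{lemma}

For convex $f$, the map $m_\delta(\cdot;f)$ is a nonexpansive gradient of a convex function \cite[Proposition 6.1 and its proof]{CPV}. Moreau's characterization of proximal maps \cite{Moreau} then gives the second fact; see also \cite{Gribonval,NLMV}.

\begin{lemma}\label{lem:isprox}
If $f\in\F_0$, there is a proper lower semicontinuous convex $\Phi$ such that $m_\delta(\cdot;f)=\prox_\Phi$ and $I-m_\delta(\cdot;f)=\prox_{\Phi^*}$.
\end{lemma}

\begin{definition}
Fix $n,x,\rho,\lambda$ and $\delta$. A \emph{$k$-evaluation method} selects base points $z_1,\dots,z_k\in\R^n$, where $z_j$ is an arbitrary function of the values $m_\delta(z_i;f)$, $i<j$. It then returns a point $\widehat p(f)$, which is an arbitrary function of all $k$ values. For $\F\subset\F_\rho$, set
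\[
\Err_k(\F):=\inf_{\text{methods}}\ \sup_{f\in\F}\ \|\widehat p(f)-\prox_{\lambda f}(x)\|.
\]
\end{definition}

The lower bounds will be proved in the \emph{normalized setting} $x=0$, $\rho=0$, $\lambda=\delta=1$. There the estimator is
\begin{equation}\label{eq:M}
M_f:=\nabla\ln\Lap[\pi_f],\qquad \pi_f:=e^{-f-\frac12\|\cdot\|^2}.
\end{equation}
This loses no generality. Put $\sigma:=\sqrt{\delta/\mu}$ and $\tilde f(y):=\delta^{-1}\bigl(f(x+\sigma y)+\frac\rho2\|\sigma y\|^2\bigr)$. The map $f\mapsto\tilde f$ is a bijection from $\F_\rho$ onto $\F_0$, and it preserves $\mathcal C$ when $\rho=0$. Expanding squares gives
\begin{equation}\label{eq:scale}
m_\delta(x+\lambda\mu\sigma z;f)=x+\sigma M_{\tilde f}(z),\qquad
\prox_{\lambda f}(x)=x+\sigma\prox_{\tilde f}(0).
\end{equation}
Hence $\Err_k(\F_\rho)$ and $\Err_k(\mathcal C)$ are $\sigma$ times their normalized values.

\section{Translation Rank Framework}\label{sec:rank}

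By \eqref{eq:M}, a method sees $\pi_f$ only through its integrals against exponential sums. The frequencies may be arbitrarily large or arbitrarily close together, so we need an estimate that does not involve them. We use only the following property.

\begin{definition}
A continuous function $\phi\colon\R^N\to\R$ has \emph{translation rank at most $D$} if there are real functions $\alpha_j,\beta_j$ with $\phi(a+b)=\sum_{j=1}^D\alpha_j(a)\beta_j(b)$ for all $a,b\in\R^N$.
\end{definition}

Freezing some of the variables does not increase the translation rank.

\begin{example}\label{ex:sums}
Given $\zeta_1,\dots,\zeta_k\in\R^n$, consider the functions $\sum_{j=1}^k\ell_j(\xi)e^{\ip{\zeta_j}\xi}$ with $\ell_j$ affine. They form a translation-invariant space of dimension at most $k(n+1)$. Expanding $\phi(a+\cdot)$ in a basis shows that each of them has translation rank at most $k(n+1)$.
\end{example}

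The next lemma uses the familiar principle that a nearly diagonal matrix has large rank; see Alon \cite{Alon}. Frequency-free pointwise bounds for exponential sums in one variable were obtained by Borwein and Erd\'elyi \cite{BE}.

\begin{lemma}\label{lem:rank}
Let $\phi$ have translation rank at most $D$, and let $A,A'$ be independent random vectors with the same law. Then
\[
|\phi(v)|\le4D\,\E|\phi(v+A-A')|\qquad\text{for all }v\in\R^N.
\]
\end{lemma}

\begin{proof}
Take independent copies $A_1,\dots,A_{2D}$ of $A$. The matrix $T_{ij}:=\phi(v+A_i-A_j)$ has rank at most $D$, and all its diagonal entries equal $\phi(v)$. The orthogonal projector $\Pi$ onto $\ker T$ satisfies $\tr\Pi\ge D$ and $|\Pi_{ij}|\le1$. Since
\[
0=\tr(T\Pi)=\phi(v)\tr\Pi+\sum_{i\ne j}T_{ij}\Pi_{ji},
\]
we have $D|\phi(v)|\le\sum_{i\ne j}|T_{ij}|$. The sum has fewer than $4D^2$ terms, each with expectation $\E|\phi(v+A-A')|$.
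\end{proof}

For $t\in(0,1)$ and $w\in\R^N$, put
\[
J(t):=t-1-\ln t,\qquad h(w):=5N\|w\|_1,\qquad \omega(w):=e^{-h(w)-\frac12\|w\|^2}.
\]
The ball $\{h\le tN\}$ carries an exponentially small share of the mass of $\omega$. The following Remez-type inequality shows that this remains true after multiplication by a function of moderate translation rank.

\begin{proposition}\label{prop:remez}
Let $t\in(0,1)$ and $q:=e^{-NJ(t)}$. If $\phi\colon\R^N\to\R$ has translation rank at most $D$ and $54Dq\le1$, then
\[
\int_{\{h\le tN\}}|\phi|\,\omega\ \le\ 54Dq\int_{\{h>tN\}}|\phi|\,\omega .
\]
\end{proposition}

\begin{proof}
Let $W$ have density $2^{-N}e^{-\|v\|_1}$. Let $A$ have independent coordinates, each equal to $0$ with probability $t$ and standard exponential otherwise. Let $A'$ be a copy of $A$, with $W,A,A'$ independent. At frequency $b$, a coordinate of $W$ has characteristic function $1/(1+b^2)$, and a coordinate of $A$ has characteristic function $(1-\mathrm itb)/(1-\mathrm ib)$. Therefore
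\begin{equation}\label{eq:selfdec}
tW+A-A'\ \text{ has the same law as }\ W.
\end{equation}
This is the classical self-decomposition of the exponential law \cite{GL}, symmetrized.

Set $\varphi(v):=\phi(v/(5N))$. Markov's inequality gives $\mathbb P(\|A\|_1\le2N)\ge1/2$. Apply Lemma~\ref{lem:rank} to the law of $A$ conditioned on this event. For $\|v\|_1\le tN$ we obtain
\[
|\varphi(v)|\le16D\,\E\bigl[|\varphi(v+A-A')|\,\mathbf 1_{\{\|v+A-A'\|_1\le5N\}}\bigr].
\]
Integrating against the law of $tW$ and using \eqref{eq:selfdec} gives
\[
t^{-N}\int_{\|v\|_1\le tN}|\varphi(v)|e^{-\|v\|_1/t}\,dv\le16D\int_{\|v\|_1\le5N}|\varphi(v)|e^{-\|v\|_1}\,dv .
\]
On the left, $t^{-N}e^{-\|v\|_1/t}\ge t^{-N}e^{-(1-t)N}e^{-\|v\|_1}=q^{-1}e^{-\|v\|_1}$.

Now substitute $v=5Nw$. On $\{h\le5N\}$ we have $\|w\|\le1$, so $e^{-\|w\|^2/2}\in[e^{-1/2},1]$. Since $16\sqrt e<27$,
\[
\int_{\{h\le tN\}}|\phi|\,\omega\le27Dq\int_{\{h\le5N\}}|\phi|\,\omega .
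\]
Both integrals are finite and $27Dq\le1/2$. Moving the contribution of $\{h\le tN\}$ to the left-hand side proves the claim.
\end{proof}

\section{Sharp Lower Bound for the Proximal Estimator}\label{sec:prox}

Throughout this section, $n\ge16$, $d:=\lceil\sqrt n\,\rceil$ and $N:=n-d\ge n/2$.

\begin{theorem}\label{thm:prox}
Let $t\in(0,1)$ and $k\le n^{-15}e^{NJ(t)}$. For every $k$-evaluation method there is a finite $C^\infty$ function $f\in\F_\rho$ such that
\[
\|\widehat p(f)-\prox_{\lambda f}(x)\|\ge\bigl(\sqrt{tn}-3\bigr)\sqrt{\delta/\mu}.
\]
\end{theorem}

We start from polyhedral functions whose proximal points are far apart and whose densities differ only on a set of small mass. We then perturb the densities so that the method receives exactly the same answers from all of them, and smooth them to restore convexity. Two lemmas prepare the proof.

Work in the normalized setting and write $\xi=(y,w)\in\R^d\times\R^N$. With $R:=\sqrt{tN}$, define
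\begin{equation}\label{eq:family}
f_0(y,w):=h(w)-R\min_{1\le j\le d}y_j,\qquad
f_i(y,w):=\max\{f_0(y,w),\,R^2-Ry_i\}\quad(1\le i\le d).
\end{equation}
Put $\pi_i:=\pi_{f_i}$, $\Omega:=\{(y,w):h(w)>tN\}$ and $q:=e^{-NJ(t)}$.

\begin{lemma}\label{lem:family}
The functions \eqref{eq:family} are convex and $5n^{3/2}$-Lipschitz. Moreover:
\begin{enumerate}
\item[(i)] $\pi_i\le\pi_0$ everywhere, with equality on $\Omega$.
\item[(ii)] For every $o\in\R^n$, one has $\frac1d\sum_{i=1}^d\|\prox_{f_i}(0)-o\|\ge\sqrt{tn}-2$.
\item[(iii)] If $\phi\colon\R^n\to\R$ has translation rank at most $D$ and $54Dq\le1$, then
\[
\int_{\R^n\setminus\Omega}|\phi|\,\pi_0\le54Dq\int_\Omega|\phi|\,\pi_0 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Convexity is clear, and the Lipschitz constants are at most $\sqrt{R^2+25N^3}\le5n^{3/2}$.

(i): We have $f_i\ge f_0$. On $\Omega$, $f_0(y,w)\ge h(w)-Ry_i>R^2-Ry_i$.

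(ii): The affine minorant $R^2-Ry_i$ of $f_i$ touches it at $p_i:=(Re_i,0)$, where both vanish. Hence $-p_i\in\partial f_i(p_i)$, that is, $\prox_{f_i}(0)=p_i$. Each $p_i$ is at distance $r_0:=R\sqrt{1-1/d}$ from the centroid $\bar p$. By the Cauchy--Schwarz inequality,
\[
\frac1d\sum_{i=1}^d\|p_i-o\|\ge\frac1{d\,r_0}\sum_{i=1}^d\ip{p_i-o}{p_i-\bar p}=r_0 .
\]
Finally, $r_0^2=t(n+1-d-n/d)\ge t(n-2\sqrt n)\ge t(\sqrt n-2)^2$.

(iii): The density $\pi_0$ is a function of $y$ times $\omega(w)$. Apply Proposition~\ref{prop:remez} to $\phi(y,\cdot)$ and integrate in $y$.
\end{proof}

The second lemma turns any sufficiently small bounded perturbation of $\pi_f$ back into an admissible density.

\begin{lemma}\label{lem:smooth}
Let $s:=n^{-6}$, $\kappa:=(1-s)/(1+s)$ and $\eta:=s^2/3$. Let $f$ be convex and $5n^{3/2}$-Lipschitz, and let $g$ be measurable with $|g|\le\eta$. Then there is a finite convex $C^\infty$ function $f^{[g]}$ such that
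\begin{equation}\label{eq:lap}
\Lap[\pi_{f^{[g]}}](z)=\kappa^{n/2}e^{s\kappa\|z\|^2/2}\,\Lap[(1+g)\pi_f](\sqrt\kappa\,z)\qquad\text{for all }z\in\R^n,
\end{equation}
and $\|\prox_{f^{[g]}}(0)-\prox_f(0)\|\le1$.
\end{lemma}

\begin{proof}
Put $V:=f+\frac12\|\cdot\|^2$ and
\[
U:=-\ln\bigl[((1+g)e^{-V})*\gamma_s\bigr],\qquad f^{[g]}(\xi):=U(\xi/\sqrt\kappa)-\tfrac12\|\xi\|^2 .
\]
These functions are finite and $C^\infty$, and \eqref{eq:lap} follows by a change of variables.

\emph{Step 1 (convexity).} Differentiating under the integral sign gives
\[
\nabla^2U(\xi)=s^{-1}I-s^{-2}\Cov(\nu),
\]
where $\nu$ has density proportional to $(1+g)e^{-V}\gamma_s(\xi-\cdot)$. Let $\nu_0$ be the same probability measure with $g=0$. Lemma~\ref{lem:BL} gives $\Cov(\nu_0)\preceq\frac s{1+s}I$, and
\[
\frac{d\nu}{d\nu_0}\le\frac{1+\eta}{1-\eta}\le1+s^2 .
\]
The covariance of $\nu$ is at most its second-moment matrix about the mean of $\nu_0$. Thus $\Cov(\nu)\preceq(1+s^2)\frac s{1+s}I$, which gives $\nabla^2U\succeq\kappa I$. Hence $f^{[g]}$ is convex.

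\emph{Step 2 (proximal point).} Let $p:=\prox_f(0)$, the minimizer of $V$. Then $\min U\ge V(p)-\ln(1+\eta)$. For $G\sim\mathcal N(0,I)$, Jensen's inequality gives
\[
U(p)+\ln(1-\eta)\le\E V(p+\sqrt s\,G)\le V(p)+\frac{ns}2+5n^{3/2}\sqrt{ns}.
\]
Therefore $U(p)-\min U\le s^2+ns/2+5/n\le3/8$. The function $U(\cdot/\sqrt\kappa)$ is $1$-strongly convex with minimizer $\prox_{f^{[g]}}(0)$, so
\[
\|\sqrt\kappa\,p-\prox_{f^{[g]}}(0)\|\le\sqrt{3/4}<0.9 .
\]
Since $-p\in\partial f(p)$, we also have $(1-\sqrt\kappa)\|p\|\le2s\cdot5n^{3/2}<0.1$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:prox}]
By \eqref{eq:scale}, it suffices to treat the normalized setting. Run the method on $f_0^{[0]}$. Let $z_1,\dots,z_k$ be its base points and $o$ its output. Let $\mathcal X$ be the space of Example~\ref{ex:sums} with $\zeta_j=\sqrt\kappa\,z_j$, and put $D:=k(n+1)$. Since $kq\le n^{-15}$ and $162(n+1)\le n^3$, we have $54Dq\le n^{-12}/3=\eta$.

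Fix $i\in\{1,\dots,d\}$. By Lemma~\ref{lem:family}(i) and (iii), every $\phi\in\mathcal X$ satisfies
\[
\Bigl|\int\phi\,(\pi_0-\pi_i)\Bigr|\le\int_{\R^n\setminus\Omega}|\phi|\,\pi_0\le\eta\int_\Omega|\phi|\,\pi_0<\infty .
\]
Thus $\phi\mapsto\int\phi\,(\pi_0-\pi_i)$ is a linear functional of norm at most $\eta$ on a subspace of $L^1(\Omega,\pi_0\,d\xi)$. By the Hahn--Banach theorem it equals $\phi\mapsto\int\phi\,g_i\pi_0$ for some $g_i$ that vanishes outside $\Omega$ and satisfies $|g_i|\le\eta$. As $\pi_i=\pi_0$ on $\Omega$, we obtain
\[
\int\phi\,(1+g_i)\pi_i=\int\phi\,\pi_0\qquad\text{for all }\phi\in\mathcal X .
\]
In other words, $\Lap[(1+g_i)\pi_i]$ and $\Lap[\pi_0]$ have the same value and gradient at every $\sqrt\kappa\,z_j$.

By \eqref{eq:lap} and \eqref{eq:M}, the estimators of $f_i^{[g_i]}$ and $f_0^{[0]}$ agree at $z_1,\dots,z_k$. By induction on $j$, the method applied to $f_i^{[g_i]}$ selects these same base points, so it returns $o$. Lemma~\ref{lem:family}(ii) provides an index $i$ with $\|\prox_{f_i}(0)-o\|\ge\sqrt{tn}-2$. By Lemma~\ref{lem:smooth}, the error on $f_i^{[g_i]}$ is at least $\sqrt{tn}-3$.
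\end{proof}

Choosing $t$ in terms of $k$ gives the estimate announced in the introduction.

\begin{corollary}\label{cor:prox}
For all $n\ge16$ and $k\ge1$,
\[
\Bigl(\sqrt n-\sqrt{\ln(n^{15}k)}-3\Bigr)\sqrt{\delta/\mu}\le\Err_k(\F_\rho)\le c_n\sqrt{\delta/\mu}.
\]
In particular, if $n\to\infty$ and $\ln k=o(n)$, then $\Err_k(\F_\rho)=(1-o(1))\,c_n\sqrt{\delta/\mu}$.
\end{corollary}

\begin{proof}
The upper bound is \eqref{eq:CPV}. Put $b:=\sqrt{\ln(n^{15}k)/n}$. The lower bound is trivial if $b\ge1$. Otherwise take $t:=(1-b)^2$. Then $J(t)=-2b+b^2-2\ln(1-b)\ge2b^2$. Hence $NJ(t)\ge nb^2=\ln(n^{15}k)$, and Theorem~\ref{thm:prox} applies.
\end{proof}

\begin{remark}[Cost of a constant factor]
Since $J(0.251)>0.633$, Theorem~\ref{thm:prox} shows that for large $n$ a method needs more than $e^{0.63n}$ evaluations to halve \eqref{eq:CPV}. The proof matches the Laplace transforms themselves, so it also covers methods that receive the denominator of \eqref{eq:m} at each base point.
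\end{remark}

If the evaluations are slightly inexact, neither randomization nor additional evaluations help.

\begin{proposition}\label{prop:noise}
Let $t\in(0,1)$ satisfy $q=e^{-NJ(t)}\le1/54$. Suppose that each evaluation may carry an adversarial error of norm at most $8\sqrt{q\delta/\mu}$. Then every randomized method, with any number of evaluations, has worst-case expected error at least $(\sqrt{tn}-2)\sqrt{\delta/\mu}$ over $\F_\rho$.
\end{proposition}

\begin{proof}
Work in the normalized setting. Fix $z$, and let $\nu_i$ be the probability measure with density proportional to $e^{\ip z\cdot}\pi_i$. An exponential has translation rank one, so Lemma~\ref{lem:family}(i) and (iii) give $d\nu_i/d\nu_0\le1+54q$. The variance of this density under $\nu_0$ is therefore at most $54q$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:BL} yield $\|M_{f_i}(z)-M_{f_0}(z)\|\le\sqrt{54q}\le8\sqrt q$.

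Hence $M_{f_0}(z)$ is an admissible answer for every $f_i$ and every $z$. With these answers, the law of the output does not depend on $i$. Take expectations in Lemma~\ref{lem:family}(ii).
\end{proof}

\section{Abstract Acceleration Bound}\label{sec:acc}

We now isolate the properties of the projection estimator that allow its bias to be removed.

\begin{definition}
Let $C\subset\R^n$ be nonempty, closed and convex, and let $\tau>0$. A map $P\colon\R^n\to C$ is a \emph{$\tau$-soft projection onto $C$} if $P=\prox_\Phi$ for some proper lower semicontinuous convex $\Phi$, and
\begin{equation}\label{eq:soft}
\ip{z-P(z)}{b-P(z)}\le\tau\qquad\text{for all }z\in\R^n,\ b\in C .
\end{equation}
\end{definition}

Equivalently, \eqref{eq:soft} says that $\ip g{b-m}\le\tau$ whenever $g\in\partial\Phi(m)$ and $b\in C$. This is a standard property of self-concordant barriers \cite{Nesterov}, such as the entropic barrier \cite{BuEl}.

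Put $\theta_k:=8/(k+7)$ and $z_1:=x$. For $k\ge1$, define
\begin{equation}\label{eq:alg}
\begin{gathered}
m_k:=P(z_k),\qquad g_k:=z_k-m_k,\qquad y_k:=(1-\theta_k)y_{k-1}+\theta_km_k,\\
z_{k+1}:=y_k+\frac1{1+\theta_{k+1}}\Bigl(\frac{\theta_k^2}{\theta_{k+1}^2}\,g_k+\frac{x-y_k}{\theta_{k+1}}\Bigr).
\end{gathered}
\end{equation}
Since $\theta_1=1$, we have $y_1=m_1$ and $y_0$ plays no role. The iteration does not use the value of $\tau$.

\begin{theorem}\label{thm:acc}
If $P$ is a $\tau$-soft projection onto $C$, then for every $x\in\R^n$ and $k\ge1$, the point $y_k$ belongs to $C$ and
\[
\|y_k-\proj_C(x)\|\le\frac{19\sqrt\tau}{k+7}.
\]
\end{theorem}

Scheme \eqref{eq:alg} is an accelerated primal-dual iteration in the spirit of \cite{CP,NesterovGap}. The closest result is due to Sakabe \cite{Sakabe}. He shows that Nesterov's method, applied to a smooth convex function $u$, finds the minimum-norm point $p$ of $\dom u^*$ with squared error $\mathcal O(k^{-2})$, with a constant involving $u^*(p)$. For $\nabla u=p_\delta$, the conjugate $u^*$ is infinite on the boundary of $C$. The following lemma lets us avoid evaluating it at the projection.

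\begin{lemma}\label{lem:mid}
Let $\prox_\Phi$ be a $\tau$-soft projection onto $C$. If $g\in\partial\Phi(m)$, $y\in\dom\Phi$ and $b\in C$, then
\[
\ip g{b-y}\le2\bigl[\Phi(y)-\Phi(m)-\ip g{y-m}\bigr]+2\tau .
\]
\end{lemma}

\begin{proof}
Let $w:=(y+b)/2$ and, for $s>0$, let $w_s:=\prox_{s\Phi}(w)$. Then $(w-w_s)/s\in\partial\Phi(w_s)$ and $y-w_s=2(w-w_s)-(b-w_s)$. The subgradient inequality and \eqref{eq:soft} give
\[
\Phi(y)+\tau\ge\Phi(w_s)+\frac2s\|w-w_s\|^2 .
\]
The right-hand side is at least the Moreau envelope of $\Phi$ of index $s$ at $w$, which tends to $\Phi(w)$ as $s\downarrow0$. Hence
\[
\Phi(y)+\tau\ge\Phi(w)\ge\Phi(m)+\ip g{y-m}+\tfrac12\ip g{b-y}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:acc}]
We have $g_k\in\partial\Phi(m_k)$, and $y_k\in C\cap\dom\Phi$ by convexity. Define
\[
B_k:=\Phi(y_k)-\Phi(m_k)-\ip{g_k}{y_k-m_k}\ge0,\qquad r_k:=\theta_kg_k+\frac{y_k-x}{\theta_k},
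\]
and $\Psi_k:=B_k+\frac12\|r_k\|^2$. Then $\Psi_1=0$.

\emph{Step 1 (one iteration).} Fix $k\ge2$ and write
\[
\theta:=\theta_k,\qquad c:=\frac{\theta_{k-1}^2}{\theta_k^2},\qquad u:=m_k-y_{k-1},\qquad v:=\frac{\sqrt c}{1+\theta}\,r_{k-1}.
\]
Then $(1+\theta)v=c\theta g_{k-1}+(y_{k-1}-x)/\theta$, so \eqref{eq:alg} reads $z_k=y_{k-1}+cg_{k-1}-v$. It follows that
\begin{equation}\label{eq:step}
g_k=cg_{k-1}-v-u,\qquad r_k=v+(1-\theta)u .
\end{equation}
Convexity of $\Phi$, followed by the subgradient inequality at $m_{k-1}$, gives
\[
B_k\le(1-\theta)\bigl[\Phi(y_{k-1})-\Phi(m_k)+\ip{g_k}u\bigr]\le(1-\theta)\bigl[B_{k-1}+\ip{g_k-g_{k-1}}u\bigr].
\]
Insert \eqref{eq:step} and add $\frac12\|r_k\|^2$. The terms in $\ip vu$ cancel, leaving
\begin{equation}\label{eq:one}
\Psi_k\le(1-\theta)\bigl[B_{k-1}+(c-1)\ip{g_{k-1}}u\bigr]+\tfrac12\|v\|^2-\tfrac12(1-\theta^2)\|u\|^2 .
\end{equation}

\emph{Step 2 (invariant).} With $j:=k+7\ge9$, we have $\theta=8/j$ and $c=j^2/(j-1)^2$. Thus
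\[
0\le(1-\theta)(c-1)=\frac{(j-8)(2j-1)}{j(j-1)^2}\le\frac\theta4,\qquad
\frac c{(1+\theta)^2}\le\Bigl(\frac j{j+6}\Bigr)^2\le\frac j{j+12}\le1-\frac\theta2 .
\]
Lemma~\ref{lem:mid} with $b=m_k$ gives $\ip{g_{k-1}}u\le2B_{k-1}+2\tau$. Therefore
\begin{equation}\label{eq:rec}
\Psi_k\le\Bigl(1-\frac\theta2\Bigr)\Psi_{k-1}+\frac\theta2\,\tau ,
\end{equation}
and $\Psi_k\le\tau$ for all $k$ by induction.

\emph{Step 3 (distance).} Let $p:=\proj_C(x)$ and $X:=\|y_k-p\|/\theta_k$. Since $y_k\in C$,
\[
\|y_k-p\|^2\le\ip{y_k-x}{y_k-p}=\theta_k\ip{r_k}{y_k-p}+\theta_k^2\ip{g_k}{p-y_k}.
\]
Lemma~\ref{lem:mid} with $b=p$ now yields
\begin{equation}\label{eq:cert}
X^2\le\|r_k\|X-\|r_k\|^2+2\Psi_k+2\tau\le\tfrac14X^2+2\Psi_k+2\tau .
\end{equation}
Hence $X\le4\sqrt{\tau/3}$, and the theorem follows from $32/\sqrt3<19$.
\end{proof}

\begin{remark}[Inexact evaluations]
Suppose that the first $K$ evaluations have errors of norm at most $\varepsilon:=\theta_K^{3/2}\sqrt\tau/8$. Let $m_k,g_k,y_k$ denote the exact quantities at the base points actually used. Their computed versions are within $\varepsilon$, so $z_k$ deviates from \eqref{eq:alg} by a vector $\Delta$ with $\|\Delta\|\le2\varepsilon/\theta\le\sqrt{\theta\tau}/4$.

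The right-hand sides in \eqref{eq:step} gain $\Delta$ and $\theta\Delta$. Using the last term of \eqref{eq:one}, the right-hand side of \eqref{eq:rec} gains at most $\frac12\|\Delta\|^2+\theta\|v\|\|\Delta\|$. This is at most $\theta\tau$ when $\Psi_{k-1}\le4\tau$. Thus $\Psi_k\le4\tau$ for all $k\le K$, and \eqref{eq:cert} bounds the error of the computed output by $31\sqrt\tau/(K+7)$.
\end{remark}

\section{Optimal Rate for the Projection Estimator}\label{sec:proj}

We apply Theorem~\ref{thm:acc} to $p_\delta$ and show that the resulting rate is optimal for $k\le n/4$.

\begin{theorem}\label{thm:proj}
\begin{enumerate}
\item[(i)] Let $C$ be closed and convex with nonempty interior. For every $k\ge1$, iteration \eqref{eq:alg} with $P=p_\delta$ satisfies $y_k\in C$ and
\[
\|y_k-\proj_C(x)\|\le\frac{19\sqrt{n\delta}}{k+7}.
\]
\item[(ii)] If $1\le k<n/3$, then for every $k$-evaluation method there is a compact convex set $C$ with nonempty interior such that
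\[
\|\widehat p(\iota_C)-\proj_C(x)\|\ge\frac{\sqrt{(n-3k)\delta}}{6k}.
\]
\end{enumerate}
In particular, $\sqrt{n\delta}/(12k)\le\Err_k(\mathcal C)\le19\sqrt{n\delta}/(k+7)$ for $1\le k\le n/4$.
\end{theorem}

Each part needs one lemma. The first is a variant of the integration by parts behind the bounds in \cite{DL,MPV}; compare also \cite[Theorem 4.3]{NLMV}. We prove it by dilation, which avoids boundary terms.

\begin{lemma}\label{lem:eps}
Let $f\in\F_0$, $z\in\R^n$ and $m:=m_\delta(z;f)$. Then
\[
f(m)+\lambda^{-1}\ip{z-m}{b-m}\le f(b)+n\delta\qquad\text{for all }b\in\R^n .
\]
\end{lemma}

\begin{proof}
Let $F:=f+\frac1{2\lambda}\|\cdot-z\|^2$, and let $Y$ have density proportional to $e^{-F/\delta}$. Since $F$ is strongly convex, $\|Y\|^2$ and $f(Y)$ are integrable. Take $b\in\dom f$ and $s\in(0,1)$, and set $Y_s:=Y+s(b-Y)$. A change of variables gives $\E\,e^{(F(Y)-F(Y_s))/\delta}\le(1-s)^{-n}$. Convexity of $f$ gives
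\[
F(Y)-F(Y_s)\ge s\Bigl[f(Y)-f(b)+\frac1\lambda\ip{z-Y}{b-Y}\Bigr]-\frac{s^2}{2\lambda}\|b-Y\|^2 .
\]
By Jensen's inequality, the right-hand side has expectation at most $-n\delta\ln(1-s)$. Divide by $s$ and let $s\downarrow0$. The claim follows because $\E f(Y)\ge f(m)$ and $\E\ip{z-Y}{b-Y}=\ip{z-m}{b-m}+\E\|Y-m\|^2$.
\end{proof}

For the lower bound we use the classical chain construction with a resisting rotation \cite{NY,Nesterov}. The difficulty is that a Gaussian barycenter depends on the whole set, so an exact evaluation can reveal many directions at once. We prevent this with thin fibers whose Gaussian volume exactly cancels the interactions along the chain.

Let $1\le k<n/3$, and now put $d:=2k$ and $N:=n-3k$. Write points of $\R^n$ as $(y,u,w)\in\R^d\times\R^k\times\R^N$. Let $H_{i,j}$ be the span of the first $i$ coordinate directions of $y$ and the first $j$ coordinate directions of $u$.

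\begin{lemma}\label{lem:chain}
There is a compact convex set $C_0\subset\R^n$ with nonempty interior such that:
\begin{enumerate}
\item[(i)] $P_0:=M_{\iota_{C_0}}$ maps $H_{j-1,j}$ into $H_{j,j}$ for $1\le j\le k$;
\item[(ii)] the distance from $\proj_{C_0}(0)$ to $H_{k,k}$ is at least $\sqrt N/(6k)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $a:=\sqrt{N/(4d)}$. For $y\in\R^d$, put $\xi_0:=a$ and $\xi_i:=a-y_1-\dots-y_i$, so that $y_i=\xi_{i-1}-\xi_i$. Consider the parallelepiped
\[
K:=\{y\in\R^d:\ |\xi_i|\le a\text{ for }1\le i<d,\ \ |\xi_d|\le a/20\}.
\]
The map $S(y):=(\xi_{i-1}+\xi_i)_{i=1}^d$ is an affine bijection of $\R^d$, and $\|S(y)\|^2<4a^2d=N$ on $K$. In the variable $S$, the function $\beta:=e^{-\|S\|^2/(2N)}$ has Hessian $\frac\beta N\bigl(\frac1NSS^\top-I\bigr)$. Hence $\nabla_y^2\beta$ is negative definite on $K$.

Let $\psi(r):=\int_0^re^{-s^2/2}\,ds$. As $\varepsilon\downarrow0$, the functions $\varepsilon^{-1}\psi^{-1}(\varepsilon\beta)$ converge to $\beta$ uniformly on $K$, together with their first two derivatives. We may therefore fix $\varepsilon>0$ such that $r:=\psi^{-1}(\varepsilon\beta)$ is positive and concave on $K$. The set
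\[
C_0:=\{(y,u,w):\ y\in K,\ \|u\|_\infty\le1,\ \|w\|_\infty\le r(y)\}
\]
is then compact and convex with nonempty interior.

(i): Take a base point $(\zeta,\upsilon,0)\in H_{j-1,j}$, and condition the Gaussian law centered there on $C_0$. By symmetry, $w$ has mean zero, and so does $u_i$ for $i>j$. Integrating out $w$ produces the factor $(2\psi(r(y)))^N=(2\varepsilon)^Ne^{-\|S(y)\|^2/2}$. The density of $y$ on $K$ is thus proportional to
\[
\exp\Bigl(\ip\zeta y-\tfrac12\|y\|^2-\tfrac12\|S(y)\|^2\Bigr)
=\exp\Bigl(\sum_{i=1}^{j-1}\zeta_i(\xi_{i-1}-\xi_i)-\sum_{i=1}^d(\xi_{i-1}^2+\xi_i^2)\Bigr).
\]
In the coordinates $\xi_1,\dots,\xi_d$, the set $K$ is a centered box, and this density is even in each $\xi_i$ with $i\ge j$. These coordinates have mean zero. Hence $y_i=\xi_{i-1}-\xi_i$ has mean zero for $i>j$.

(ii): Every point of $C_0$ satisfies $y_1+\dots+y_d\ge19a/20$. The point of least norm in this half-space has $u=0$, $w=0$ and all $y_i=19a/(20d)$. It lies in $C_0$, so it equals $\proj_{C_0}(0)$. Its distance to $H_{k,k}$ is
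\[
\sqrt k\,\frac{19a}{20d}=\frac{19}{80\sqrt2}\,\frac{\sqrt N}k\ge\frac{\sqrt N}{6k}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proj}]
(i): Lemmas~\ref{lem:isprox} and~\ref{lem:eps}, with $f=\iota_C$ and $\lambda=1$, show that $p_\delta$ is an $n\delta$-soft projection onto $C$. Apply Theorem~\ref{thm:acc}.

(ii): Work in the normalized setting. For an orthogonal matrix $Q$, the estimator of $QC_0$ is $z\mapsto QP_0(Q^\top z)$. We construct orthogonal matrices $Q_0:=I,Q_1,\dots,Q_k$ such that the first $j$ base points chosen by the method on $Q_jC_0$ satisfy
\begin{equation}\label{eq:resist}
z_i\in Q_jH_{i-1,i}\qquad(1\le i\le j).
\end{equation}
When \eqref{eq:resist} holds, Lemma~\ref{lem:chain}(i) shows that these base points and their answers all lie in $Q_jH_{j,j}$. They are unchanged if $Q_j$ is replaced by any orthogonal matrix that agrees with it on $H_{j,j}$.

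Given $Q_{j-1}$, let $z_j$ be the next base point chosen on $Q_{j-1}C_0$. Choose $Q_j$ that agrees with $Q_{j-1}$ on $H_{j-1,j-1}$ and satisfies $z_j\in Q_jH_{j-1,j}$. This is possible because $H_{j-1,j}$ has one more dimension than $H_{j-1,j-1}$. The first $j-1$ answers are unchanged, hence so is $z_j$, and \eqref{eq:resist} holds.

Finally, let $Q'$ equal $Q_k$ on $H_{k,k}$ and $-Q_k$ on $H_{k,k}^\perp$. The method receives the same answers on $Q_kC_0$ and $Q'C_0$, so it returns the same point. By Lemma~\ref{lem:chain}(ii), the projections of $0$ onto these two sets are at least $2\sqrt N/(6k)$ apart. One of the two errors is therefore at least $\sqrt N/(6k)$.
\end{proof}

By duality, the upper bound also covers penalties such as the $\ell_1$ norm, the nuclear norm and discrete total variation.

\begin{corollary}\label{cor:norm}
Let $f\in\F_0$ be positively homogeneous. For every $k\ge1$, iteration \eqref{eq:alg} with $P=I-m_\delta(\cdot;f)$ satisfies
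\[
\|(x-y_k)-\prox_{\lambda f}(x)\|\le\frac{19\sqrt{n\lambda\delta}}{k+7}.
\]
\end{corollary}

\begin{proof}
The function $\lambda f$ is the support function of $C:=\lambda\partial f(0)$, so $\prox_{\lambda f}=I-\proj_C$. Put $\tau:=n\lambda\delta$ and $m:=z-P(z)$. Lemma~\ref{lem:eps} reads
\[
\lambda f(m)+\ip{P(z)}{b-m}\le\lambda f(b)+\tau\qquad\text{for all }b\in\R^n .
\]
Replacing $b$ by $Tb$ and letting $T\to\infty$ shows that $P(z)\in C$. Taking $b=0$ gives $\sup_{b'\in C}\ip m{b'-P(z)}\le\tau$, which is \eqref{eq:soft}. By Lemma~\ref{lem:isprox}, $P$ is a $\tau$-soft projection onto $C$, and Theorem~\ref{thm:acc} applies.
\end{proof}

\begin{remark}[What is counted]
These results count evaluations of \eqref{eq:m}, not Monte Carlo samples. The base points in \eqref{eq:alg} can move far from $C$, where plain rejection sampling is inefficient. We make no claim about sampling cost.
\end{remark}

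\section{Conclusions and Future Perspectives}

The bound \eqref{eq:CPV} has the same sharp constant for functions and for sets, but repeated evaluations act on the two problems very differently. With $\delta$ and $\lambda$ fixed, no deterministic method using $e^{o(n)}$ exact evaluations improves the leading constant for weakly convex functions. For convex sets and $k\le n/4$, the best deterministic method with $k$ evaluations has the same worst-case order as one evaluation at temperature $\delta/k^2$.

Three questions remain open. First, our lower bounds with exact evaluations concern deterministic methods, and Proposition~\ref{prop:noise} treats randomization only for functions and only with small errors. Second, we have not determined the best constant for sets, the rate for sets when $k$ exceeds a fixed fraction of $n$, or whether Corollary~\ref{cor:norm} is optimal. Third, we do not know whether $J(t)$ is the exact exponential cost of reaching error $\sqrt{tn\delta/\mu}$ for functions.

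\end{document}
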